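# Computing optimality certificates for convex mixed-integer problems in few parallel rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under standard regularity assumptions, optimality in a convex problem with $n$ integer variables can be certified by $2^n$ cuts. Halbig et al. compute such a certificate by solving continuous subproblems one after another. We allow $2^{n+\ell}$ of the same subproblems to be solved simultaneously and count the rounds, but not the work of selecting the subproblems. Suppose that each integer variable takes at most $B$ values and that $\ell\ge C\log(2n)$ for an absolute constant $C$. We give a deterministic algorithm with $O(1+\min\{n\log B/\ell,\ \log(1+n/\ell)\log B+n^2/\ell\})$ rounds. For $B\ge4$ we show that every algorithm based on these subproblems, even a randomized one, needs $\Omega(\log(1+n/\ell)\log B)$ rounds. The bounds match if $\ell=\Omega(n)$ or $\log B\ge n^2$.

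## 1. Introduction

A certificate allows the result of an optimization algorithm to be checked without repeating the search. For convex mixed-integer nonlinear problems with $n$ integer variables, Baes et al. (2016) showed that $2^n$ points, each with one half-space, are enough. Halbig et al. (2022) turned this into an algorithm. It selects an integer assignment, solves the continuous subproblem on the corresponding fiber, and adds a cut. Their main result is that this process is finite and that its output can be reduced to $2^n$ cuts.

The cuts of a finished certificate can be checked simultaneously. During the computation, however, each subproblem waits for the previous one. If every integer variable takes at most $B$ values, the proof of Halbig et al. bounds the length of this chain by $B^n$. The centerpoint method of Basu and Oertel (2017) shortens it to $O(n2^n\log B)$. They also show that cutting plane methods need $\Omega(2^n\log B)$ subproblems; see Basu (2023) and Basu et al. (2023) for more general oracle models. Thus no sequential selection rule avoids an exponentially long chain.

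This leaves open how many of the subproblems really depend on each other. For continuous convex optimization, the number of parallel rounds has been studied since Nemirovski (1994), see also Bubeck et al. (2019). We are not aware of corresponding results for integer variables.

We consider rounds of at most $q=2^{n+\ell}$ fiber subproblems, under the regularity assumptions of Section 2. Our results are the following.

- a) For $\ell\ge C\log(2n)$, a certificate with at most $2^n$ points can be computed deterministically in $O(1+n\log B/\ell)$ rounds.
- b) For the same $\ell$, $O(1+\log(1+n/\ell)\log B+n^2/\ell)$ rounds suffice as well.
- c) For $B\ge4$ and $\ell\ge1$, every algorithm needs $\Omega(\log(1+n/\ell)\log B)$ rounds, even if it is randomized.

In particular, with $\lceil2^{1.01n}\rceil$ subproblems per round the optimal number of rounds is $\Theta(\log B)$, independently of the dimension. With $2^n(2n)^C$ subproblems per round and $\log B\ge n^2$, it is $\Theta(\log(2n)\log B)$. As is usual in information complexity, we count subproblems and rounds only. Selecting the fibers of a round is a finite computation on the known cuts, and we do not bound its running time.

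Section 2 fixes the model. Section 3 constructs the sets of fibers that are solved together, and Section 4 uses them to prove a) and b). Section 5 contains the lower bound. Section 6 compares the results with other methods, and Section 7 lists open questions.

## 2. Problem statement

We consider
$$\min\{f(z,y)\mid g(z,y)\le0,\ z\in\mathbb Z^n,\ y\in\mathbb R^d\},\tag{1}$$
where $f$ and the components of $g$ are convex. Logarithms have base 2, and the constants in $O(\cdot)$ are absolute unless stated otherwise. A set $S\subseteq\mathbb Z^n$ is *lattice-convex* if $S=\operatorname{conv}(S)\cap\mathbb Z^n$.

**Assumption 2.1.** We are given a lattice-convex support set $\mathcal Z\subseteq\{0,\dots,B-1\}^n$, $B\ge2$, that contains the integer part of an optimal solution.

For $z\in\mathbb Z^n$, the *fiber subproblem* is $\min_y\{f(z,y)\mid g(z,y)\le0\}$ if this problem is feasible, and $\min_y\max_j g_j(z,y)$ otherwise.

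**Assumption 2.2.** For every $z\in\mathcal Z$, the fiber subproblem has an optimal solution with KKT multipliers. One such solution is fixed for each $z$.

The algorithm of Halbig et al. (2022) needs these solutions as well. By their Lemmas 3.15 and 3.17, the multipliers give a vector $h_z$ and a *cut*
$$\mathcal H_z=\{x\in\mathbb R^n\mid h_z^\top(x-z)<0\}.$$
For a feasible fiber, $\mathcal H_z\times\mathbb R^d$ contains every point that satisfies $g\le0$ and has a smaller objective value than the optimum on the fiber. For an infeasible fiber, it contains every point that satisfies $g\le 0$. Note that $z\notin\mathcal H_z$.

**Definition 2.3 (Certificate).** Solved fibers $z_1,\dots,z_I$ form a *certificate* if $\mathcal Z\cap\mathcal H_{z_1}\cap\dots\cap\mathcal H_{z_I}=\emptyset$.

Together with the continuous solutions and the normal vectors $(h_{z_i},0)$, this is a generalized optimality certificate in the sense of Halbig et al. (2022, Definition 3.4). Its best feasible point is optimal by their Theorem 3.6.

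**Definition 2.4 (Parallel algorithm).** A *$q$-parallel algorithm* selects at most $q$ integer points per round. It then receives the solutions, values and multipliers of their fiber subproblems, and it has no other access to $f$ and $g$. It may stop once the solved fibers contain a certificate. For a randomized algorithm we count the expected number of rounds.

A *lattice flat* is the affine hull of a nonempty set of integer points. The integer points of a $k$-dimensional lattice flat form a copy of $\mathbb Z^k$, and volumes and residue classes in the flat refer to this copy. The flat meets exactly $2^k$ of the $2^n$ *parity classes* of $\mathbb Z^n$. A compact convex subset $X$ of a lattice flat $L$ is *$\omega$-wide* if
$$\max_{x\in X}u^\top x-\min_{x\in X}u^\top x>\omega$$
for every $u\in\mathbb Z^n$ that is not constant on $L$.

We use three known results.

**Theorem 2.5 (Doignon 1973).** If finitely many convex sets in $\mathbb R^n$ have no common integer point, then at most $2^n$ of them have no common integer point.

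**Theorem 2.6 (Kannan and Lovász 1988).** There is a function $F(k)=O(k^2)$ such that every $F(k)$-wide subset of a $k$-dimensional lattice flat contains an integer point.

**Theorem 2.7 (Haussler and Welzl 1987; Komlós et al. 1992).** Let a probability distribution on a finite set and a family of subsets of VC-dimension $D\ge1$ be given. Then $O(D\varepsilon^{-1}\log(2/\varepsilon))$ points suffice to meet every member of probability at least $\varepsilon$.

Closed half-spaces in $\mathbb R^n$ have VC-dimension $n+1$. Full-dimensional polytopes with at most $s$ vertices have VC-dimension $O(n^2s\log s)$ (Kupavskii 2020).

## 3. Selecting the fibers of a round

Throughout this section, $S$ is a nonempty finite lattice-convex set and $P=\operatorname{conv}(S)$. In the algorithm, $S$ consists of the points of $\mathcal Z$ that satisfy all cuts found so far. After the fibers of a set $R$ have been solved, the surviving points form a lattice-convex subset of $S\setminus R$. We therefore look for a small set $R$ that meets every large lattice-convex subset of $S$.

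### 3.1. Deep points and midpoints

**Definition 3.1 (Depth).** For a finite set $A$, let $\operatorname{depth}_A(z)$ be the least number of points of $A$ in a closed half-space containing $z$.

The points whose depth is at least a given number form a convex set. The first lemma converts a random choice of deep points into a fixed set.

**Lemma 3.2.** Let $\lambda$ be a probability distribution on $S$, let $U>0$, and let $\tau,\pi\in(0,1]$. Let $\mathcal A$ be a family of subsets of $S$, each with at most $U$ points, such that
$$\lambda\{z\mid\operatorname{depth}_A(z)\ge\tau U\}\ge\pi\qquad\text{for all }A\in\mathcal A.$$
Then some set of $O\big(n^4(\tau\pi)^{-1}\log^3(2n/(\tau\pi))\big)$ points of $S$ meets $\operatorname{conv}(A)$ for all $A\in\mathcal A$.

*Proof.* Let $A\in\mathcal A$. By Theorem 2.7, a subset $A'\subseteq A$ of at most $s=O(n\tau^{-1}\log(2/\tau))$ points meets every closed half-space that contains at least $\tau U$ points of $A$. By separation, $\operatorname{conv}(A')$ contains all points of depth at least $\tau U$. Hence it has probability at least $\pi$.

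Replace each point of $A'$ by a small simplex around it. This gives a full-dimensional polytope with at most $(n+1)s$ vertices that contains the same points of $S$ as $\operatorname{conv}(A')$. Such polytopes have VC-dimension $O(n^3s\log(2ns))$. A second application of Theorem 2.7, now to $\lambda$, proves the claim. □

Our first distribution uses the parity argument of Bell (1977) and Scarf (1977). Draw $x$ uniformly from $S$, and draw $x'$ uniformly from the points of $S$ with the same parity as $x$. Then $(x+x')/2\in S$. We call its law the *midpoint distribution* of $S$.

**Lemma 3.3.** Let $0<\varepsilon<1$, and let $z$ follow the midpoint distribution of $S$.

(i) If $A\subseteq S$ and $|A|\ge\varepsilon|S|$, then $\operatorname{depth}_A(z)\ge\varepsilon^42^{-n-5}|S|$ with probability at least $\varepsilon^2/2$.

(ii) Some set of $O(n^72^n\varepsilon^{-7})$ points of $S$ meets every lattice-convex $A\subseteq S$ with $|A|\ge\varepsilon|S|$.

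*Proof.* Put $N=|S|$, $\eta=\varepsilon^2/4$ and $\tau=\eta^22^{-n-1}=\varepsilon^42^{-n-5}$. Let $S_c$ and $A_c$ be the parts of $S$ and $A$ in the parity class $c$. By the Cauchy–Schwarz inequality,
$$\Pr[x,x'\in A]=\sum_{c:\,S_c\ne\emptyset}\frac{|A_c|^2}{N|S_c|}\ge\frac{|A|^2}{N^2}\ge\varepsilon^2.\tag{2}$$

The classes with $|S_c|<\eta N2^{-n}$ have total probability at most $\eta$. In the other classes, each ordered pair has probability at most $2^n/(\eta N^2)$.

A half-space containing a midpoint contains one of the two endpoints. So a point of depth less than $\tau N$ is the midpoint of at most $2\tau N$ ordered pairs from $A$. There are at most $N$ midpoints. The probability that $x,x'\in A$ and $\operatorname{depth}_A(z)<\tau N$ is therefore at most
$$\eta+N\cdot2\tau N\cdot\frac{2^n}{\eta N^2}=2\eta=\frac{\varepsilon^2}{2}.$$
This proves (i). Part (ii) follows from Lemma 3.2, since $(n+\log(1/\varepsilon))^3=O(n^3/\varepsilon)$ and every integer point of $\operatorname{conv}(A)$ lies in $A$. □

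### 3.2. Wide flats

The factor $2^n$ in Lemma 3.3 can be reduced when $S$ is wide along flats of large dimension. We first show that the integer points of a wide set are evenly distributed. For the rest of this section, $n$ exceeds a suitable absolute constant, and
$$\Gamma=2^{31n},\qquad\omega_k=\Gamma/2^k\quad(1\le k\le n).$$

**Lemma 3.4.** Let $X\subseteq\mathbb R^k$ be $2^{30n}$-wide, where $1\le k\le n$, and let $m\in\{1,\dots,20\}$. With $\theta=O(n^42^{-30n})$ the following hold.

(i) $(1-\theta)\operatorname{vol}X\le|X\cap\mathbb Z^k|\le(1+\theta)\operatorname{vol}X$.

(ii) For convex $Y\subseteq X$, the numbers of integer points of $Y$ in any two residue classes modulo $m$ differ by at most $\theta|X\cap\mathbb Z^k|$.

*Proof.* Let $c$ be the centroid of $X$, and put $X_t=c+t(X-c)$ and $K=(X-c)\cap(c-X)$. The classical inclusion $c-X\subseteq k(X-c)$ gives $(X-c)/k\subseteq K$. Hence $\gamma K$ is $20F(k)$-wide for $\gamma=20kF(k)2^{-30n}$. By Theorem 2.6, every translate of $\gamma K$ meets every residue class modulo $m$.

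In particular, $\gamma K$ contains a measurable fundamental domain $D$ of $\mathbb Z^k$. As $K$ is symmetric,
$$X_{t-\gamma}\subseteq(X_t\cap\mathbb Z^k)+D\subseteq X_{t+\gamma}\qquad(t\ge\gamma).$$
Taking volumes at $t=1$ proves (i). Using $t=1-\gamma$ as well, we see that $X\setminus X_{1-\gamma}$ contains $O(k\gamma)|X\cap\mathbb Z^k|$ integer points.

For (ii), choose an integer vector $v\in\gamma K$ that moves one of the two classes to the other. It suffices to bound the number of integer points $x\in Y$ with $x+v\notin Y$. By convexity, each progression $x+\mathbb Zv$ contains at most one of them. A progression that meets $Y$ has a last point in $X$, and this point lies outside $X_{1-\gamma}$. So the number is $O(k\gamma)|X\cap\mathbb Z^k|$. □

Next we decompose $S$ by branching on thin directions, as in Lenstra (1983). This involves only the known polytope $P$, and no subproblem is solved.

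**Definition 3.5 (Slicing tree).** A *slicing tree* for $S$ is a tree of lattice flats with root $\mathbb R^n$ and the following properties.

(i) For an inner node $L$ of dimension $k$ there is a vector $u\in\mathbb Z^n$, not constant on $L$, such that $u^\top x$ varies by at most $\omega_k$ on $P\cap L$. The children of $L$ are those flats $L\cap\{x\mid u^\top x=b\}$ that meet $S$.

(ii) For a leaf $L$ of dimension $k\ge1$, the set $P\cap L$ is $\omega_k$-wide.

Such a tree is obtained by splitting leaves until (ii) holds. Its leaves partition $S$. There are at most $\Gamma^n$ of them, because a node has at most $\omega_k+1\le\Gamma$ children. We call a leaf of dimension $k$ a *$k$-leaf*, and we write $N(L)=|S\cap L|$.

**Lemma 3.6.** Let $L$ and $L'$ be $k$-leaves, $k\ge1$, that meet a common parity class. Then $L^*=(L+L')/2$ is a lattice flat. Either $L^*$ is a $k$-leaf and $L,L'$ are parallel, or $L^*$ is contained in a leaf of dimension greater than $k$.

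*Proof.* The flat $L^*$ has a rational direction space and contains an integer point. Moreover,
$$P\cap L^*\supseteq\tfrac12\big((P\cap L)+(P\cap L')\big).\tag{3}$$
Let $e=\dim L^*$. If $L$ and $L'$ are parallel, then $e=k$ and $P\cap L^*$ is $\omega_k$-wide. Otherwise $e>k$. A vector that is not constant on $L^*$ is not constant on at least one of $L,L'$, so $P\cap L^*$ is $(\omega_k/2)$-wide. In both cases it is $\omega_e$-wide, and it meets $S$ by Theorem 2.6.

Suppose that $L^*$ lies in an inner node. This node has dimension at least $e$, so its vector $u$ varies by at most $\omega_e$ on $P\cap L^*$. Thus $u$ is constant on $L^*$, and $L^*$ lies in a child. Descending from the root, we reach a leaf that contains $L^*$. If this leaf has dimension $k$, then it equals $L^*$ and $e=k$. □

The next proposition is the main step. Averages of random points are a known source of deep points in convex bodies (Bertsimas and Vempala 2004). Here we can afford only a constant number of samples, since all of them must fall into a small unknown set.

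**Proposition 3.7.** Fix a slicing tree for $S$. Let $1\le k\le n$, $2^{-n}\le\delta\le1/2$ and $U,V>0$. Suppose that the $k$-leaves together contain at most $U$ points of $S$, and that the leaves of larger dimension together contain at most $U/\Gamma$. Let $\mathcal L$ be the set of $k$-leaves with $V\le N(L)<2V$.

Then some set of $O(n^72^{n-k/2}\delta^{-46})$ points of $S$ meets every lattice-convex subset of $S$ that has at least $3\delta U$ points in the leaves of $\mathcal L$.

*Proof.* We construct a distribution for Lemma 3.2.

*Step 1: exceptional pairs.* Call an ordered pair of leaves in $\mathcal L$ *exceptional* if they meet a common parity class and their midpoint flat is not a $k$-leaf. By Lemma 3.4, each of the two leaves has at least a $2^{-k-1}$ fraction of its points in the common class. By Lemma 3.6, the midpoints of these points lie in leaves of larger dimension. A pair of points is determined by its first point and its midpoint. Therefore
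$$\sum_{(L,L')\text{ exceptional}}N(L)N(L')\le4^{n+1}U^2/\Gamma.\tag{4}$$

*Step 2: light groups.* Being parallel and meeting a common parity class is an equivalence relation on $\mathcal L$. We call its classes *groups*. A group is *light* if it contains fewer than $\delta U2^{k-n}$ points of $S$. Let $y$ be the total number of points in light groups.

For a parity class $c$, let $y_c$ be the sum of $N(L)$ over the leaves of light groups that meet $c$. Then $\sum_cy_c=2^ky$, and hence $\sum_cy_c^2\ge2^{2k-n}y^2$. Two leaves share at most $2^k$ classes. So the sum of $N(L)N(L')$ over the ordered pairs of these leaves that share a class is at least $2^{k-n}y^2$.

Pairs within one group contribute at most $y\delta U2^{k-n}$ to this sum. All other pairs are exceptional. By (4),
$$y^2\le\delta Uy+2^{3n+2}U^2/\Gamma\le\delta Uy+\delta^2U^2,$$
and so $y\le2\delta U$.

Let $T$ be the set of points in groups that are not light. It now suffices to meet $\operatorname{conv}(A)$ for every $A\subseteq T$ with $|A|\ge\delta U$. We may assume $|T|\ge\delta U$, and we fix such a set $A$. The distribution constructed below does not depend on $A$.

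*Step 3: ten random pairs.* Draw $x_1$ uniformly from $T$, and draw $x_1'$ uniformly from the points of its group. This distribution is symmetric, and each pair has probability at most
$$p_{\max}=\frac{2^{n-k}}{\delta^2U^2}.$$
Given their leaves, the two points are independent and uniform on the points of these leaves.

Let $L^*$ be the midpoint flat of the two leaves, and let $p(L^*)$ be its probability. Draw nine further pairs $(x_i,x_i')$ independently from the same distribution, conditioned on having the midpoint flat $L^*$. As in (2), one pair lies in $A\times A$ with probability at least $\delta^2$. By Jensen's inequality, all twenty points lie in $A$ with probability at least $\delta^{20}$.

Call $L^*$ *good* if it is a $k$-leaf and $p(L^*)\ge\delta^{20}N(L^*)/(8U)$. The $k$-leaves that are not good have total probability at most $\delta^{20}/8$. By (4), the probability that $L^*$ is not a $k$-leaf is at most $2^{3n+2}/(\delta^2\Gamma)\le\delta^{20}/8$.

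*Step 4: some average is deep.* Put $\tau=c_0\delta^{25}2^{k/2-n}$ with a small absolute constant $c_0>0$. Call a point *deep* if its depth in $A$ is at least $\tau U$. For each point $z$ that is not deep, fix a closed half-space $H(z)\ni z$ with $|A\cap H(z)|<\tau U$. For nonempty $J\subseteq\{1,\dots,10\}$, let $z_J$ be the average of the $2|J|$ points in the pairs indexed by $J$.

Condition on a good $L^*$. By (3), the Brunn–Minkowski inequality and Lemma 3.4(i), we have $N(L^*)\ge V/2$. We need three further estimates.

- The sum of the twenty points is an integer point of $20(P\cap L^*)$. By Lemma 3.4(i), it has at most $2\cdot20^kN(L^*)$ possible values.
- One pair has a prescribed sum with probability at most $1/V$.
- One point of a pair, together with $L^*$, determines the leaf of the other point. So for fixed $z$, a pair has a point in $A\cap H(z)$ with probability at most
$$\frac{2\cdot\tau U\cdot2V\cdot p_{\max}}{p(L^*)}\le32c_0\,\delta^32^{-k/2}\frac{V}{N(L^*)}=:\rho.$$

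Let $E$ be the event that all twenty points lie in $A$ and no $z_J$ is deep. On $E$, the half-space $H(z_J)$ contains a point of one of the pairs indexed by $J$, because it contains their average. Start with $J=\{1,\dots,10\}$, remove such a pair, and repeat until one pair is left.

To bound the probability of $E$, fix the order of removal and the sum of the twenty points. The sum determines the first half-space, so the possibilities for the first removed pair have total probability at most $\rho$. Once this pair is specified, the remaining sum and hence the next half-space are determined. This happens nine times, and then the last pair has a prescribed sum. By conditional independence,
$$\Pr[E\mid L^*]\le10!\cdot2\cdot20^kN(L^*)\cdot\frac{\rho^9}{V}\le10!\cdot2^9(32c_0)^9\delta^{27}\Big(\frac{20}{2^{9/2}}\Big)^k.$$
Since $20<2^{9/2}$, this is at most $\delta^{20}/4$ if $c_0$ is small enough.

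Together with Step 3, this shows that some $z_J$ is deep with probability at least $\delta^{20}/2$. Choose $j$ uniformly from $\{1,\dots,10\}$, and put $z=z_{\{1,\dots,j\}}$. The pairs are exchangeable and $\binom{10}{j}\le252$. Hence $z$ is deep with probability at least $\delta^{20}/5040$.

*Step 5: making the average integral.* Condition on $j$, on all leaves, and on all points except $x_1$. Then $x_1$ is uniform on the points of its leaf $L$. The flat $L^*$ is parallel to $L$ and contains an integer point. Thus $z$ is integral exactly if $x_1$ lies in one particular residue class of $L$ modulo $2j$. Redraw $x_1$ uniformly from the points of $S\cap L$ in this class.

The values of $x_1\in P\cap L$ for which $z$ is deep form a convex set. Apply Lemma 3.4(ii) to this set and to $P\cap L$. It shows that the class is nonempty and that redrawing changes the probability of a deep point by $O(20^n\theta)$. For large $n$ this is at most $2^{-20n-14}\le2^{-14}\delta^{20}$.

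The new point $z$ lies in $P\cap\mathbb Z^n=S$ and is deep with probability at least $\pi=2^{-14}\delta^{20}$. Lemma 3.2 gives the stated bound. □

## 4. Determining optimality certificates

### 4.1. Computing and reducing a certificate

---

**Algorithm 1** Determine a certificate in parallel rounds.

**Input** A Problem (1), a support set $\mathcal Z$ and a number $q$
**Output** A certificate with at most $2^n$ points

1. $S\leftarrow\mathcal Z$.
2. **while** $S\ne\emptyset$ **do**
3. &emsp;Select a set $R\subseteq\mathcal Z$ with $|R|\le q$.
4. &emsp;Solve the fiber subproblems for all $z\in R$ simultaneously.
5. &emsp;$S\leftarrow S\cap\bigcap_{z\in R}\mathcal H_z$.
6. **return** an inclusion-minimal certificate among the solved fibers.

---

Line 6 is the reduction step of Halbig et al. (2022), and it requires no further subproblem. Theorem 2.5, applied to $\operatorname{conv}(\mathcal Z)$ and the cuts, shows that at most $2^n$ points remain. What is left is to specify Line 3. For $\ell\ge0$ put
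$$\Lambda(n,\ell)=\sum_{k=1}^n\frac1{k+\ell}.$$
For $\ell\ge1$ we have $\Lambda(n,\ell)=\Theta(\log(1+n/\ell))$.

**Theorem 4.1.** There is an absolute constant $C$ with the following property. Let Assumptions 2.1 and 2.2 hold, and let $q=2^{n+\ell}$ with $\ell\ge C\log(2n)$. Then Line 3 can be carried out deterministically so that Algorithm 1 returns a certificate with at most $2^n$ points after
$$O\Big(1+\min\Big\{\frac{n\log B}{\ell},\ \ \Lambda(n,\ell)\log B+\frac{n^2}{\ell}\Big\}\Big)$$
rounds.

*Proof.* We describe two selection rules. The sets they use can be found by exhaustive search, since $S$ is finite.

*Rule A.* Take the set of Lemma 3.3(ii) with $\varepsilon=2^{-\ell/14}$. It has $O(n^72^{n+\ell/2})\le q$ points if $C$ is large. The surviving points form a lattice-convex set that avoids $R$, so fewer than $\varepsilon|S|$ of them remain. Repeated use of this rule empties $S$ within
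$$1+14\log|S|/\ell\tag{5}$$
rounds. This proves the first bound. If $\ell>n$, then $\Lambda(n,\ell)\ge n/(2\ell)$, and the second bound follows as well. So let $\ell\le n$. Then $n\ge C$, and Section 3.2 applies.

*Rule B.* Maintain a slicing tree for $S$. After a round, delete the nodes that no longer meet $S$, and split leaves until Definition 3.5 holds again. The old inner nodes remain valid because $P$ shrinks. Give each point in a $k$-leaf the weight $\Gamma^k$, and let $\Phi$ be the total weight. Updating the tree does not increase any weight.

Put $M=2^n\Gamma^{2n}$. We use Rule B as long as $\Phi\ge M$. Let $i\in\{1,\dots,n\}$ be largest with $\Phi\ge MB^{i-1}$, and put
$$\delta=2^{-(i+\ell)/92}\in[2^{-n},1/2].$$
A $k$-dimensional flat contains at most $B^k$ points of $\mathcal Z$, since its projection onto some $k$ coordinates is injective. So the leaves of dimension less than $i$ have total weight at most $\Gamma^{2n}B^{i-1}\le\delta\Phi$.

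For each $k\ge i$, the number $U=\Phi/\Gamma^k$ satisfies the hypotheses of Proposition 3.7. The $k$-leaves with fewer than $\delta U/\Gamma^n$ points have total weight at most $\delta\Phi$. The sizes of the other $k$-leaves are covered by $O(n^2)$ intervals $[V,2V)$. Let $R$ be the union of the sets of Proposition 3.7 over all these $k$ and $V$. Then
$$|R|=O\big(n^{10}2^{n-i/2}\delta^{-46}\big)=O\big(n^{10}2^{n+\ell/2}\big)\le q.$$

For each pair $(k,V)$, the surviving points in the corresponding leaves have weight less than $3\delta U\Gamma^k=3\delta\Phi$. The new total weight is thus $O(n^3)\delta\Phi$, which is at most $\sqrt\delta\,\Phi$ if $C$ is large. Hence $\log\Phi$ decreases by at least $(i+\ell)/184$.

We always have $\Phi\le MB^n$. So for fixed $i$, the value $\log\Phi$ lies in an interval of length $\log B$, and at most $1+184\log B/(i+\ell)$ rounds use this $i$. Rule B therefore takes at most $n+184\,\Lambda(n,\ell)\log B$ rounds.

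Afterwards $|S|\le\Phi<M=2^{O(n^2)}$. By (5), Rule A finishes in $O(n^2/\ell)$ further rounds. Since $n\le n^2/\ell$, the second bound follows. □

### 4.2. Smaller rounds

Randomization removes the restriction on $q$ in the following sense.

**Proposition 4.2.** Let Assumptions 2.1 and 2.2 hold. For every $q\ge1$, a randomized version of Algorithm 1 needs $O((1+2^n/q)\,n\log B)$ rounds in expectation.

*Proof.* We work in phases. Let $S_0$ be the set $S$ at the start of a phase. Draw all fibers of the phase independently from the midpoint distribution of $S_0$, and end the phase once $|S|<|S_0|/2$.

For the analysis, add the cuts one at a time. Apply Lemma 3.3(i) to $S_0$ with $\varepsilon=1/2$. As long as half of $S_0$ survives, the next cut removes at least $2^{-n-9}|S_0|$ surviving points with probability at least $1/8$. A phase thus needs $O(2^n)$ draws and $O(1+2^n/q)$ rounds in expectation. There are at most $1+n\log B$ phases. □

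## 5. A lower bound on the number of rounds

The instances below reveal the integer variables one after another. Two values remain possible for each variable, and they lead to independent subproblems. Independent fibers of this kind also underlie the sequential bound of Basu and Oertel (2017, Theorem 11). When $k$ variables are left, the work of a round is spread over $2^{n-k}$ subproblems, and a typical one advances by only about $k+\ell$ bits.

**Theorem 5.1.** Let $B\ge4$ and $q\le2^{n+\ell}$ with $\ell\ge0$. For every deterministic or randomized $q$-parallel algorithm there is an instance satisfying Assumptions 2.1 and 2.2 on which the expected number of rounds is at least
$$\tfrac18\big(\lfloor\log B\rfloor-1\big)\Lambda(n,\ell).$$

*Proof.* Let $m=\lfloor\log B\rfloor-1$. After decreasing $B$ we may assume $B=2^{m+1}$. We take $d=0$, the constraints $-\frac12\le z_i\le B-\frac12$, and $\mathcal Z=\{0,\dots,B-1\}^n$. Fibers outside $\mathcal Z$ give no information about $f$.

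*A random tree.* Each binary string $\sigma$ of length $j<n$ is a node of *level* $j$. It carries a number $a_\sigma$ with $m$ bits, and all bits are independent and uniform. The $b$-th most significant bit of $a_\sigma$ has level $j$ and *rank* $jm+b$.

A point $z\in\mathcal Z$ defines a *walk* that starts at the empty string. At a node $\sigma$ of level $j$, the walk reads the bits of $a_\sigma$ in order and compares them with the $m$ leading bits of $z_{j+1}$. It stops at the first mismatch. If there is none, it appends the last bit of $z_{j+1}$ to $\sigma$ and continues.

For a string $\sigma$ of length $j\le n$, the walk reaches $\sigma$ exactly if $(z_1,\dots,z_j)$ equals a certain vector $t_\sigma$. Define
$$p_\sigma(z)=\sum_{i=1}^j(4B)^{j-i+1}(2\sigma_i-1)(z_i-t_{\sigma,i}).$$
If the walk reaches $\sigma$, then $p_\sigma(z)=0$. Suppose that it leaves the path to $\sigma$ by moving to the other child of some node. Then the first nonzero term of the sum is $-(4B)^{j-i+1}$ for some $i$, and the later terms add up to at most a third of its absolute value. In this case $p_\sigma(z)\le-2B$.

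*The objective function.* Consider the $b$-th bit of $a_\sigma$. The values of $z_{j+1}$ that agree with the first $b-1$ bits form an interval with a half-integral midpoint $\beta$. To this bit we assign the affine function
$$p_\sigma(z)\pm(z_{j+1}-\beta),$$
with the plus sign if the bit is 0 and the minus sign otherwise. To each $w\in\{0,1\}^n$ we assign the *terminal* function $1+p_w(z)$, which has rank $nm+1$. Multiply every function of rank $r$ by $\eta^r$, where $\eta>0$ is small in terms of $n$ and $B$. Let $f_0$ be the maximum of all these functions.

Suppose that the walk of $z$ stops at a bit of rank $r$. The function of this bit is at least $\eta^r/2$ at $z$. Every other function of rank at most $r$ is negative at $z$, because the walk either passes its bit or leaves the path to its node. The functions of larger rank are below $\eta^r/2$ by the choice of $\eta$. If instead $z=t_w$ with $w\in\{0,1\}^n$, then the terminal function of $w$ is positive at $z$ and all others are negative.

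Hence $f_0$ is positive on $\mathcal Z$ and affine near each point of $\mathcal Z$. Its value and gradient at $z$ are determined by $z$ and the bits that the walk of $z$ reads.

Obtain $f_w$ from $f_0$ by replacing the terminal function of $w$ with the zero function. Then $t_w$ is the unique minimizer of $f_w$ on $\mathcal Z$, and all other fibers have the same answers as for $f_0$. Our instance is $f_w$, with $w$ uniform and independent of the tree.

Every certificate contains $t_w$. Until the algorithm has selected $t_w$, it behaves as it does on $f_0$. So we study the run on $f_0$, which is independent of $w$.

*Progress in one round.* After each round, reveal all bits read by the walks of the selected points. Conditional on the past, the unread bits are independent and uniform. For $w\in\{0,1\}^n$, let $\Psi_w$ be the sum of $1/(n-j+\ell)$ over the unread bits on the path to $w$, where $j$ is the level of the bit. Let $\Psi$ be the average of $\Psi_w$ over all $w$. Initially, all these numbers equal $\Psi^0=m\Lambda(n,\ell)$.

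Call an unread bit a *front bit* if all earlier bits on its path have been read. For a front bit $u$, let $j(u)$ be its level, and let $q_u$ be the number of points of the next round whose walks reach $u$. Once these points are selected, $q_u$ is determined by the revealed bits. Put $y_u=q_u2^{j(u)-n-\ell}$. Each path contains at most one front bit, so
$$\sum_u2^{-j(u)}\le1,\qquad\sum_u2^{-j(u)}y_u\le1.\tag{6}$$

Fix $u$. The bits that come $b$ steps after $u$ on some path have a common level $n-k_b$, where $k_0\ge k_1\ge\dots\ge1$. There are $2^{n-k_b-j(u)}$ of them, and each contributes $2^{k_b-n}/(k_b+\ell)$ to $\Psi$. A walk that reaches $u$ reads one of them with probability $2^{-b}$. The expected decrease of $\Psi$ caused by $u$ and the bits after it is therefore at most
$$2^{-j(u)}\sum_{b\ge0}\frac{\min\{1,\ y_u2^{k_b+\ell-b}\}}{k_b+\ell}.$$

Let $b^*$ be the largest index with $b^*\le k_{b^*}+\ell$. The terms with $b\le b^*$ sum to at most $(b^*+1)/(k_{b^*}+\ell)\le2$. For $b>b^*$ we have $k_b+\ell-b<-(b-b^*-1)$, so these terms sum to at most $2y_u$. By (6), one round decreases $\Psi$ by at most 4 in expectation.

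Finally, $\Psi_w\le\Psi^0$ always holds, and $\Psi_w=0$ once the fiber $t_w$ has been solved. So the probability that $t_w$ is still unsolved after $t$ rounds is at least $1-4t/\Psi^0$. Summing over the integers $0\le t\le\Psi^0/4$ shows that the expected number of rounds is at least $\Psi^0/8$. This is an average over the instances, so one of them attains the bound. □

**Corollary 5.2.** Let $B\ge4$ and $q=2^{n+\ell}$. Over the instances satisfying Assumptions 2.1 and 2.2, the optimal worst-case number of rounds of a $q$-parallel algorithm, deterministic or randomized, is

(i) $\Theta(1+n\log B/\log q)$ if $\ell\ge\varepsilon n$ for a fixed $\varepsilon>0$, with constants depending on $\varepsilon$;

(ii) $\Theta(1+\log(1+n/\ell)\log B)$ if $\ell\ge C\log(2n)$ and $\log B\ge n^2$.

*Proof.* At least one round is needed, and $\Lambda(n,\ell)\ge n/\log q$. So both lower bounds follow from Theorem 5.1.

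For the upper bound in (i), use the first bound of Theorem 4.1. If $\varepsilon n\le\ell<C\log(2n)$, then $n$ and $\ell$ are bounded in terms of $\varepsilon$. In this case we split each round of size $2^n(2n)^C$ into a bounded number of rounds.

For (ii), use the first bound if $\ell>n$. If $\ell\le n$, then $\Lambda(n,\ell)\ge1/2$, and the term $n^2/\ell$ in the second bound is $O(\Lambda(n,\ell)\log B)$. □

## 6. Comparison to other methods

Table 1 collects the bounds. All rows use the same subproblems and yield certificates with at most $2^n$ points.

**Table 1.** Number of rounds for computing a certificate, for $B\ge4$.

| Method | Subproblems per round | Rounds |
|---|---|---|
| Halbig et al. (2022) | $1$ | at most $B^n$ |
| Centerpoints (Basu and Oertel 2017) | $1$ | $O(n2^n\log B)$ |
| Proposition 4.2 | $2^n$ | $O(n\log B)$ in expectation |
| Corollary 5.2(ii), $\log B\ge n^2$ | $2^n(2n)^C$ | $\Theta(\log(2n)\log B)$ |
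| Corollary 5.2(i), fixed $\varepsilon>0$ | $2^{(1+\varepsilon)n}$ | $\Theta(\log B)$ |

In the third row, the expected total number of subproblems has the same order as the centerpoint bound. In the fourth row, the total is within a factor polynomial in $n$ of the sequential lower bound.

Paat et al. (2020) construct certificates from gradient evaluations for two integer variables. Branching algorithms, from Lenstra (1983) to the singly exponential algorithm of Luo (2026), bound the total running time, which we do not address.

The sets of Section 3 are relatives of the weak $\varepsilon$-nets of Alon et al. (1992), see Bárány and Matoušek (2003) for convex lattice sets. Those results concern arbitrary measures. Our exponents of $1/\varepsilon$ and $1/\delta$ do not depend on the dimension because we count the points of a lattice-convex set.

## 7. Outlook and conclusion

In the worst case a certificate requires exponentially many subproblems, but they can be arranged in few rounds. We determined the order of the number of rounds in the two ranges of Corollary 5.2.

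For $\ell=o(n)$ and small $B$, a gap remains. For example, with constant $B\ge4$ and $q=2^n(2n)^C$, our bounds are $\Omega(\log n)$ and $O(n/\log n)$. We also do not know whether the selection in Line 3 can be made fast enough for practical use, and our constants are large. The random midpoints of Proposition 4.2 are the simplest of our rules and seem the natural starting point for experiments.

## References

- Alon, N., I. Bárány, Z. Füredi, and D. J. Kleitman (1992). "Point selections and weak ε-nets for convex hulls". In: *Combinatorics, Probability and Computing* 1, pp. 189–200.
- Baes, M., T. Oertel, and R. Weismantel (2016). "Duality for mixed-integer convex minimization". In: *Mathematical Programming* 158, pp. 547–564.
- Bárány, I. and J. Matoušek (2003). "A fractional Helly theorem for convex lattice sets". In: *Advances in Mathematics* 174, pp. 227–235.
- Basu, A. (2023). "Complexity of optimizing over the integers". In: *Mathematical Programming* 200, pp. 739–780.
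- Basu, A., H. Jiang, P. Kerger, and M. Molinaro (2023). "Information complexity of mixed-integer convex optimization". arXiv:2308.11153.
- Basu, A. and T. Oertel (2017). "Centerpoints: a link between optimization and convex geometry". In: *SIAM Journal on Optimization* 27, pp. 866–889. Numbering as in arXiv:1511.08609.
- Bell, D. E. (1977). "A theorem concerning the integer lattice". In: *Studies in Applied Mathematics* 56, pp. 187–188.
- Bertsimas, D. and S. Vempala (2004). "Solving convex programs by random walks". In: *Journal of the ACM* 51, pp. 540–556.
- Bubeck, S., Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford (2019). "Complexity of highly parallel non-smooth convex optimization". In: *Advances in Neural Information Processing Systems* 32.
- Doignon, J.-P. (1973). "Convexity in cristallographical lattices". In: *Journal of Geometry* 3, pp. 71–85.
- Halbig, K., L. Hümbs, F. Rösel, L. Schewe, and D. Weninger (2022). "Computing optimality certificates for convex mixed-integer nonlinear problems". Preprint of April 7, 2022.
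- Haussler, D. and E. Welzl (1987). "ε-nets and simplex range queries". In: *Discrete & Computational Geometry* 2, pp. 127–151.
- Kannan, R. and L. Lovász (1988). "Covering minima and lattice-point-free convex bodies". In: *Annals of Mathematics* 128, pp. 577–602.
- Komlós, J., J. Pach, and G. Woeginger (1992). "Almost tight bounds for ε-nets". In: *Discrete & Computational Geometry* 7, pp. 163–173.
- Kupavskii, A. (2020). "The VC-dimension of k-vertex d-polytopes". In: *Combinatorica* 40, pp. 869–874.
- Lenstra, H. W. (1983). "Integer programming with a fixed number of variables". In: *Mathematics of Operations Research* 8, pp. 538–548.
- Luo, J. (2026). "Integer programming in deterministic singly exponential time". arXiv:2612.22721.
- Nemirovski, A. (1994). "On parallel complexity of nonsmooth convex optimization". In: *Journal of Complexity* 10, pp. 451–463.
- Paat, J., M. Schlöter, and E. Speakman (2020). "Constructing lattice-free gradient polyhedra in dimension two". arXiv:2002.11076.
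- Scarf, H. E. (1977). "An observation on the structure of production sets with indivisibilities". In: *Proceedings of the National Academy of Sciences* 74, pp. 3637–3641.
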